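# Node-Weighted Buy-at-Bulk Network Design Below ln h

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-uniform multicommodity buy-at-bulk network design in undirected graphs. Every node and edge has a fixed cost and a cost per unit of flow, and there are $h$ pairs with arbitrary positive demands. The best published approximation ratio is $O(\log h)$. For every fixed $\varepsilon>0$ we give the following deterministic algorithms.

- A polynomial-time algorithm with ratio $\ln h-(1-\varepsilon)\ln\ln h+O_\varepsilon(1)$.
- For every $1\le T\le h$, an algorithm with ratio $\ln h-(1-\varepsilon)\ln T+O_\varepsilon(1)$ that runs in time $2^T$ times a polynomial.

The degree of the polynomials depends on $\varepsilon$. The leading constant of the first ratio is optimal unless P = NP. For $T=h^\gamma$ with fixed $0<\gamma<1$, the leading constant of the second is optimal up to $\varepsilon$ under the Exponential Time Hypothesis. Both ratios extend to monotone concave cost functions. For monotone sub-additive functions they hold with an extra term $\varepsilon\ln h$.

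## 1 Introduction

Network design with node costs contains Set Cover, so a loss of about $\ln h$ is unavoidable. Buy-at-bulk has further sources of difficulty. The purchased nodes must form a network, routes in it must be short, and the pairs need not share a sink. We show that, asymptotically, these requirements add nothing to the loss for Set Cover.

**Node-weighted non-uniform multicommodity buy-at-bulk (NMC-BB):** An instance $I$ consists of an undirected graph $G=(V,E)$, a cost $c_v\ge0$ and a length $\ell_v\ge0$ for each node, and $h$ pairs $s_it_i$ with demands $\delta_i>0$. All numbers are rational. We seek $V'\subseteq V$ minimizing
$$c(V')+\sum_{i=1}^h\delta_i\,\ell_{G[V']}(s_i,t_i),$$
where $\ell_{G[V']}$ is the distance in the induced subgraph. The two terms are the *fixed cost* and the *routing cost*. This is the formulation of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [4]. Edge costs are modeled by subdividing edges, and $\ell=0$ gives node-weighted Steiner forest.

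**Results:** Fix $\varepsilon\in(0,1)$. All our algorithms are deterministic.

- For $1\le T\le h$, NMC-BB can be approximated within $\ln h-(1-\varepsilon)\ln T+O_\varepsilon(1)$ in time $2^T|I|^{O_\varepsilon(1)}$ (Theorem 6.1).
- In particular, polynomial time suffices for ratio $\ln h-(1-\varepsilon)\ln\ln h+O_\varepsilon(1)$. For fixed $0<\gamma\le1-\varepsilon$ and large $h$, time $2^{h^{\gamma+\varepsilon}}|I|^{O_\varepsilon(1)}$ suffices for ratio $(1-\gamma)\ln h$ (Corollary 6.2).
- The ratio of Theorem 6.1 also holds when each node has a monotone concave cost function given by a value oracle. For monotone sub-additive functions it increases by $\varepsilon\ln h$ (Corollary 6.3).

**Remark:** Set Cover with $h$ elements is a special case, already with one sink and zero lengths [12]. It is NP-hard to approximate within $(1-\gamma)\ln h$ for any fixed $0<\gamma<1$ [9]. Under the Exponential Time Hypothesis, that ratio cannot be reached in time $\exp(h^{\gamma-\varepsilon})$ [7]. We do not claim that the $\ln\ln h$ term is optimal. The exponents in our running times are very large, and our bounds are relative to the integral optimum.

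**Related Work:** For node-weighted Steiner tree, Klein and Ravi [12] obtained ratio $2\ln h$, and Guha and Khuller [11] lowered the constant to $1.35+\varepsilon$. Our bound improves on these in this special case too. For unit-cost Set Cover, Slavík [17] showed that the greedy ratio is $\ln h-\ln\ln h+O(1)$. Cygan, Kowalik and Wykurz [8] traded running time for ratio in weighted Set Cover. Cygan, Halldórsson and Kortsarz [7] extended the range $\gamma\ge1/2$ of this trade-off to directed Steiner tree.

For non-uniform buy-at-bulk with edge costs, the single-sink case has an $O(\log h)$-approximation [15], and the first non-trivial multicommodity bound is in [3]. For NMC-BB, Theorem 5.1 of [4] gives $O(\min\{\log^3h\log D,\ \log^5h\log\log h\})$, where $D$ is the total demand. This was improved to $O(\log^4h)$ in [5], and to $O(\log^3|V|)$ for polynomially bounded demands in [13]. Chekuri and Jain [6] bounded the integrality gap of the flow LP for edge costs.

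The closest work is that of Gholami and Hajiaghayi [10]. They round the flow LP within $O(\log h)$, and they show that its gap is $\Omega(\log h)$ even with edge costs only.

**Techniques:** As in [10], we give each terminal a nearby center, here called an *anchor*, at each of logarithmically many cost scales, and we route through the anchors. The number of anchors is kept down by buying a set cover of expensive nodes. In [10] the cover, the anchors and the routing each cost $O(\log h)$ times the optimum. Our routing step is a version of their spanner theorem with an adjustable parameter.

Our main contribution is a node-by-node accounting of these losses. A node that holds an $e^{-g}$ fraction of the optimum is charged about $\ln h-g$ times its cost by the cover. It is charged for anchors only at the at most $g$ scales above its own cost. We reduce this second charge to $\varepsilon g$ by showing that an integral solution can be replaced, over many scales at once, by pieces of constant complexity.

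Nodes with $g<\ln T$ are handled by exhaustive search once few covering requirements remain. Finishing a partial cover by an exact method is the idea used for Set Cover in [8]. We also use pipage rounding [1], the clustering step of facility location rounding [16], Lagrangian shortest paths [14] and ball growing [2].

**Organization:** Section 2 fixes notation. Section 3 buys the expensive nodes, Section 4 reduces the weight of the anchors, and Section 5 routes the pairs. Section 6 combines these steps. Three auxiliary proofs are in Appendix A.

## 2 Preliminaries

By scaling, costs, lengths and demands are integers. By attaching leaves, the $2h$ terminals are distinct nodes of cost and length zero. A terminal inherits every quantity indexed by its pair. For example, $\delta_u=\delta_i$ for $u\in\{s_i,t_i\}$.

Fix a feasible *reference solution* $V^*$ with fixed cost $C^*$ and routing cost $R^*$. We may assume $C^*+R^*>0$, since otherwise the nodes with $c_v=\ell_v=0$ form a solution. Let $P_i$ be a shortest $s_it_i$ path in $G[V^*]$. We break ties by an infinitesimal perturbation of the edges, so that any two of these paths are disjoint or meet in a common subpath.

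By trying polynomially many values, we may assume that we know $C$ and $R>0$ with
$$C^*+R^*\le C\le2(C^*+R^*),\qquad R^*\le R\le R^*+C/h.$$
We delete all nodes of cost more than $C$.

**Parameters.** We use a constant $0<\eta\le1/14$ and integers $A,k\ge3$, which Section 6 chooses as functions of $\eta$. The notation $O(\cdot)$ hides absolute constants, while $O_\eta(\cdot)$ may depend on $\eta$, $A$ and $k$. Until Section 6 we assume that $h$ is large in terms of $\eta$ and that $\ln h\le T\le h$. Irrational parameters can be replaced by close rational approximations without affecting the asymptotic bounds. Put
$$\sigma=T^{1-\eta},\qquad g_v=\min\{\ln h,\ \max\{\ln\sigma,\ \ln(C/c_v)\}\},$$
with $g_v=\ln h$ if $c_v=0$. Then $\frac12\ln\ln h\le\ln\sigma\le g_v\le\ln h$.

Let $m=\lceil\log_Ah\rceil$, and let $\alpha_j=CA^{j-m}$ for the *levels* $j=0,\dots,m$. Thus $\alpha_0\le C/h$ and $\alpha_m=C$. Levels $1,\dots,m-1$ are called *inner*. Since $A\ge3$,
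$$\text{each node $v$ has } c_v\le\alpha_j \text{ for at most $g_v$ inner levels $j$.}\tag{1}$$

**The flow LP.** The variables are $x_v\in[0,1]$ and a unit $s_it_i$ flow for each pair. Each pair may send at most $x_v$ through node $v$. Write $\bar\ell_i$ for the mean path length of the flow of pair $i$. We solve
$$\min\ \sum_vc_vx_v\bigl(\ln h-(1-10\eta)g_v\bigr)\quad\text{subject to}\quad\sum_vc_vx_v\le C,\quad\sum_i\delta_i\bar\ell_i\le R.\tag{2}$$
The reference solution is feasible for (2). For an optimal $x$, define
$$\Gamma=C\ln\sigma+\sum_vc_vg_vx_v+\sum_{v\in V^*}c_vg_v,\qquad L_i=\frac{\bar\ell_i}{\eta}+\frac{R}{h\delta_i}.$$
Then $\sum_i\delta_iL_i\le2R/\eta$. The number $\Gamma$ is used only in the analysis. Let $\Lambda$ be the set of integer powers of two in $[R/(h\max_i\delta_i),\,40R/\eta]$. It has polynomial size.

**Anchorings.** For $F\subseteq V$, a level $j$ and $\lambda>0$, give each node $v$ the weight $\ell_v/\lambda$, plus $c_v/\alpha_j$ if $v\notin F$. Let $d^F_{j,\lambda}(u,v)$ be the least weight of a $uv$ path, endpoints included. This function is symmetric and satisfies the triangle inequality. It does not increase when $F$, $j$ or $\lambda$ grows.

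An *anchoring* $(F,\lambda,w)$ with *slack* $\kappa\ge1$ consists of a set $F\subseteq V$, a length $\lambda_i>0$ for each pair, and a function $w:V\to\mathbb R_+$. For every pair $i$ and level $1\le j\le m$, one of the following must hold.

- (a) $d^F_{j,\lambda_i}(s_i,t_i)\le\kappa$.
- (b) $j<m$, and each $u\in\{s_i,t_i\}$ has an *anchor*, that is, a node $a$ with $w(a)\ge\alpha_j$ and $d^F_{j,\lambda_i}(u,a)\le\kappa$.

The *weight* of the anchoring is $w(V)$, and its *load* is $\sum_i\delta_i\lambda_i$.

Pair $i$ is *open* at $(j,\lambda)$ if $d^\emptyset_{j,\lambda}(s_i,t_i)>2$. Its flow paths have mean cost at most $C$ and mean length at most $L_i$, so it is not open at $(m,L_i)$. All our anchorings have $\lambda_i\ge L_i$ and $\kappa\ge2$. Hence only inner levels need attention.

The following form of pipage rounding [1] is proved in Appendix A.

**Lemma 2.1** *Suppose we are given items $v$ with prices $b_v\in[0,B]$ and values $y_v\ge0$, sets of items $H_e$, and $r$ nonnegative penalty vectors indexed by $e$. In polynomial time one can find a set $Y$ of items of total price at most $\sum_vb_vy_v+B$ such that each of the penalty vectors $\pi$ satisfies*
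$$\sum_{e:\,H_e\cap Y=\emptyset}\pi_e\le r\sum_e\pi_e\exp(-y(H_e)).$$

We call $e$ a *requirement*, and say that it is *missed* if $H_e\cap Y=\emptyset$.

## 3 Buying the Expensive Nodes

This section accounts for the leading terms of the ratio.

**Theorem 3.1** *In time $O_\eta(2^T)|I|^{O(1)}$ one can list node sets, one of which, $F$, satisfies*
$$c(F)\le\sum_vc_vx_v\bigl(\ln h-(1-9\eta)g_v\bigr)+3C$$
*and belongs to an anchoring $(F,\lambda^\circ,w^\circ)$ with slack $20$, weight $O(\Gamma/\eta)$, load at most $9R/\eta$, and $\lambda_i^\circ\ge\ell(P_i)$ for all $i$.*

The algorithm does not compute $\lambda^\circ$ or $w^\circ$. Section 4 needs only their existence.

Call an inner level *high* if $\alpha_j>C/\sigma$, and *low* otherwise. There are at most $\ln\sigma$ high levels. Two rounds of LP rounding settle the low levels and leave few requirements at the high levels. Those are settled by exhaustive search.

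Consider a path of cost more than $\alpha_j$, read from a terminal. Its *head* is its longest prefix of cost at most $\alpha_j$. The path is *spread* if the head costs at least $\alpha_j/2$. Otherwise the next node costs more than $\alpha_j/2$, and we say that this node *blocks* the path.

### 3.1 Two Rounds of LP Rounding

For a terminal $u$, define
$$H(u,j,\lambda)=\{v:\ c_v>\alpha_j/2,\ d^{\{v\}}_{j,\lambda}(u,v)\le2\},\qquad \mu(u,j,\lambda)=\sum_{v:\ c_v\le\alpha_j,\ d^\emptyset_{j,\lambda}(u,v)\le2}c_vx_v.$$
If the pair of $u$ is open at $(j,\lambda)$, then
$$x(H(u,j,\lambda))+\frac{2\mu(u,j,\lambda)}{\alpha_j}\ge1-\frac{\bar\ell_u}{\lambda}.\tag{3}$$
Indeed, the flow paths of length at most $\lambda$ carry at least $1-\bar\ell_u/\lambda$ units, and each costs more than $\alpha_j$. The first term bounds the flow on the blocked ones, and the second bounds the flow on the spread ones.

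Put $\omega_j=\min\{\alpha_j,C/\sigma\}$ and $E_j=\sum_{v:c_v\le\alpha_j}c_vx_v$. For a set $\mathcal J$ of inner levels, let $E(\mathcal J)=\sum_{j\in\mathcal J}E_j$.

**Lemma 3.2** *Fix $F\subseteq V$, $\theta>0$, lengths $\lambda_i$, and a set $U_j$ of terminals for each inner level. Call $u\in U_j$ exposed if $\mu(u,j,\lambda_u)<\theta\alpha_j/2$ and $H(u,j,\lambda_u)\cap F=\emptyset$. Let $e_j$ be the number of exposed terminals in $U_j$. In polynomial time one can find sets $Q_j\subseteq U_j$ such that:*

1. *Every $u\in U_j$ has some $q\in Q_j$ with $\lambda_q\le\lambda_u$ and $d^F_{j,\lambda_u}(u,q)\le4$.*
2. *For every $\mathcal J$, $\ \sum_{j\in\mathcal J}\omega_j|Q_j|\le2E(\mathcal J)/\theta+3c(F)+\sum_{j\in\mathcal J}\omega_je_j$.*

**Proof.** Scan $U_j$ by increasing $\lambda_u$. Keep $u$ unless a kept terminal already satisfies the first condition for $u$. The balls $\{v:d^F_{j,\lambda_q}(q,v)\le2\}$ of the kept terminals are then disjoint. Hence
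$$|Q_j|\le\frac{2E_j}{\theta\alpha_j}+|\{v\in F:c_v>\alpha_j/2\}|+e_j.$$
Multiply by $\omega_j\le\alpha_j$ and sum, using $\sum_{j:\alpha_j<2c_v}\alpha_j\le3c_v$. ∎

**Lemma 3.3** *In polynomial time one can find a set $F_0$, lengths $\lambda_i\ge L_i$ with $\sum_i\delta_i\lambda_i\le3R/\eta$, and terminal sets $Q_j$ such that:*

1. *$c(F_0)\le\sum_vc_vx_v(\ln h-(1-9\eta)g_v)+2C$.*
2. *If the pair of $u$ is open at $(j,\lambda_u)$, then $u$ has a leader $q\in Q_j$ with $d^{F_0}_{j,\lambda_u}(u,q)\le8$.*
3. *$\sum_{j\text{ low}}\alpha_j|Q_j|=O(\Gamma/\eta)$ and $\sum_{j\text{ high}}|Q_j|=O(\sigma\ln\sigma/\eta)$.*

**Proof.** *First round.* Let $\tau_v=\ln h-\ln\ln h-(1-\eta)g_v$. For large $h$ we have $\frac\eta2\ln h\le\tau_v\le\ln h$. Apply Lemma 2.1 to the nodes, with prices $c_v$ and values $y_v=\tau_vx_v$. There are two kinds of requirements, each with its own penalty vector.

- Each set $H(u,j,L_u)$ of $x$-value at least $1/2$ is a *short* requirement, with penalty $\delta_uL_u\ln h$.
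- Each set $H(u,j,L_u\ln h)$ of $x$-value at least $1-2/\ln h$ is a *long* requirement, with penalty $\omega_j$.

Let $F_1$ be the result, so $c(F_1)=O(C\ln h)$. The missed short requirements have total penalty at most
$$2\cdot2m\cdot(2R/\eta)\ln h\cdot h^{-\eta/4}\le R.$$
Set $\lambda_i=L_i\ln h$ if a short requirement of an end of pair $i$ is missed, and $\lambda_i=L_i$ otherwise. Then $\sum_i\delta_i\lambda_i\le3R/\eta$.

Every node of a level-$j$ requirement has $g_v\le\ln(2C/\omega_j)$. So a long requirement has $y$-value at least $\ln h-\ln\ln h-(1-\eta)\ln(2C/\omega_j)-2$. There are at most $2h$ long requirements per level. The missed ones therefore have total penalty
$$O(C\ln h)\sum_j(\omega_j/C)^\eta=O(C\ln h/\eta).$$

Let $U_j$ consist of the terminals $u$ whose pair is open at $(j,\lambda_u)$. Apply Lemma 3.2 with $F_1$ and $\theta=1/\ln h$, and call the resulting sets $Q_j'$. Suppose $u\in U_j$ is exposed. If $\lambda_u=L_u$, then (3) shows that $u$ has a missed short requirement, contrary to the choice of $\lambda_u$. So $\lambda_u=L_u\ln h$, and by (3), $u$ has a missed long requirement at level $j$. Thus, for every $\mathcal J$,
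$$\sum_{j\in\mathcal J}\omega_j|Q_j'|=O(\ln h)\,\bigl(E(\mathcal J)+C/\eta\bigr).\tag{4}$$

*Second round.* For $q\in Q'_j$, make $H(q,j,\lambda_q)$ a requirement of penalty $\omega_j$ if its $x$-value is at least $1-2\eta$. Use one penalty vector for the low levels and one for the high levels. Apply Lemma 2.1 with $y=\tau'x$, where $\tau'=\ln\ln h/(1-2\eta)$, to obtain $F_2$. At most a $2/\ln h$ fraction of either total penalty is missed, and $c(F_2)=O(C\ln\sigma)$.

Apply Lemma 3.2 to the sets $Q_j'$, with $F_2$ and $\theta=\eta$, to obtain the sets $Q_j$. By (3), each exposed terminal corresponds to a missed requirement. If $\mathcal J$ is the set of low levels or the set of high levels, (4) now gives
$$\sum_{j\in\mathcal J}\omega_j|Q_j|=O\bigl((E(\mathcal J)+C\ln\sigma)/\eta\bigr).$$
For the low levels, $\omega_j=\alpha_j$ and $E(\mathcal J)\le\Gamma$ by (1). For the high levels, $\omega_j=C/\sigma$ and $E(\mathcal J)\le C\ln\sigma$. This proves the third claim.

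Put $F_0=F_1\cup F_2$. The second claim follows from the triangle inequality. The first follows from $\tau'\le(1+4\eta)\ln\ln h\le\ln\ln h+8\eta g_v$. ∎

### 3.2 Exhaustive Search at the High Levels

Fix the leaders of Lemma 3.3. A *group* $X$ consists of the terminals that have a given leader $q$ at a given high level $j$. There are $N=O(\sigma\ln\sigma/\eta)$ groups.

We will guess a length for each group, so we first restrict the choices. For $u\in X$, let $\rho(u,j)$ be the least $\lambda\in\Lambda$ such that the pair of $u$ is not open at $(j,\lambda)$, or $\infty$ if there is none. Define the nondecreasing function
$$\varphi_X(\theta)=\sum_{u\in X}\delta_u\min\{\rho(u,j),\theta\}.$$
For each $b=0,\dots,\lceil16N/\eta\rceil$, the largest $\theta\in\Lambda$ with $\varphi_X(\theta)\le bR/N$, if it exists, is a *candidate* for $X$.

The search tries every subset of the groups, every partition of this subset, and every choice of candidates $\theta'_X$. For each part it selects a cheapest node $v$ such that
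$$d^{F_0\cup\{v\}}_{j,\theta_X'}(q,v)\le10\tag{5}$$
for all groups $X$ of the part, where $q$ and $j$ are the leader and level of $X$. If every part has such a node, it lists $F_0$ together with the selected nodes. Since $\sigma=T^{1-\eta}$, the number of trials is $(N/\eta)^{O(N)}=O_\eta(2^T)$.

**Proof of Theorem 3.1.** We identify a good trial. Let $\hat\lambda_i$ be $\max\{\lambda_i,\ell(P_i)\}$ rounded up to a power of two. Then $\sum_i\delta_i\hat\lambda_i\le8R/\eta$ and $\hat\lambda_i\in\Lambda$.

Call a member $u$ of a level-$j$ group *hard* if $c(P_u)>\alpha_j$. Every other member has $\rho(u,j)\le\hat\lambda_u$. From now on we consider only groups with a hard member. Let $u_X$ be a hard member of $X$ with least $\hat\lambda$, and put $\theta_X=\hat\lambda_{u_X}$. Then
$$\min\{\rho(u,j),\theta_X\}\le\hat\lambda_u\qquad\text{for all }u\in X.\tag{6}$$
Hence $\varphi_X(\theta_X)\le16R/\eta$, and there is a candidate $\theta_X'\ge\theta_X$ with $\varphi_X(\theta'_X)\le\varphi_X(\theta_X)+R/N$.

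Consider the trial that uses these candidates, chooses the groups for which $P_{u_X}$, read from $u_X$, is blocked, and partitions them by the blocking node. The blocking node $b\in V^*$ of a part satisfies (5). So the node selected for that part costs at most $c_b$, and the listed set $F$ has $c(F)\le c(F_0)+C$.

Define $w^\circ$ as the sum of the following contributions.

- For a part with blocking node $b$, put weight $2c_b$ on its selected node. These weights total at most $2C$.
- At each high level $j$, scan the groups for which $P_{u_X}$ is spread, by increasing $\theta_X$. Keep $X$ if the head of this path avoids the heads of all kept groups, and put weight $\alpha_j$ on $u_X$. These weights total at most $2C$ per level.
- At each low level $j$, put weight $\alpha_j$ on every node of $Q_j$.

The total weight is $O(\Gamma/\eta)$. The leader of every group $X$ is now within distance $12$, in $d^F_{j,\theta'_X}$, of a node of weight at least $\alpha_j$. For a blocked path this follows from (5). For a spread path, go from the leader to $u_X$ and then along two intersecting heads.

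Let $\lambda^\circ_i$ be the maximum of $\hat\lambda_i$ and all numbers $\min\{\rho(u,j),\theta'_X\}$, where $u$ is an end of pair $i$ and $X$ is a group containing $u$. By (6),
$$\sum_i\delta_i(\lambda_i^\circ-\hat\lambda_i)\le\sum_X\bigl(\varphi_X(\theta_X')-\varphi_X(\theta_X)\bigr)\le R.$$
So the load is at most $9R/\eta$.

Finally, suppose that pair $i$ is open at $(j,\lambda_i^\circ)$, and let $u$ be one of its ends. If $j$ is low, the leader of $u$ is an anchor. If $j$ is high, then $\rho(u,j)>\lambda_i^\circ$. Thus $u$ is a hard member of its group $X$, and $\lambda^\circ_i\ge\theta'_X$. So $u$ has an anchor within distance $8+12$. ∎

## 4 Reducing the Weight of the Anchors

We now lower the weight from $O(\Gamma/\eta)$ to a small multiple of $\Gamma$.

**Theorem 4.1** *Given the set $F$ of Theorem 3.1, one can compute in time $|I|^{O_\eta(1)}$ an anchoring $(F\cup F',\lambda,w)$ with slack $150$, load at most $40R/\eta$, and*
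$$c(F')+w(V)=O\Bigl(\frac{\ln k}{\eta k}\Bigr)\Gamma+O_\eta(C).$$

**Overview of the algorithm:** We define polynomially many objects and show that a cheap selection of them serves all pairs at all levels. An LP selects objects fractionally and chooses the lengths $\lambda_i$ at the same time. Some of the objects are never bought. They certify that it is enough to serve a small set of representatives, and this keeps the rounding loss small.

### 4.1 A Structure Lemma

For every two nodes and every power of two $\theta\in[1/(4\ell(V)+4),\,4c(V)+4]$, fix a path between the nodes that minimizes $c+\theta\ell$. These paths, including the one-node paths, are called *standard*. The next lemma is proved in Appendix A.

**Lemma 4.2** *Let $\beta>0$, let $q$ be a positive integer, and let $S\subseteq V$ have $c(S)\le q\beta$. Let $\mathcal P$ be a family of paths in $G[S]$, any two of which are disjoint or meet in a common subpath. There is a union $W$ of at most $3q^2$ standard paths, with $c(W)\le3c(S)$, such that the ends of every $P\in\mathcal P$ are joined by a path of length at most $3\ell(P)$ whose nodes outside $W$ cost at most $3\beta$.*

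Put $K=A^k$ and $J=K^2$. A *piece* is a union $W$ of at most $3(KA^J)^2$ standard paths with $c(W)\le3C$. We use four kinds of objects. In the table, $W$ is a piece, $a$ and $b$ are nodes, and $j'$ is an inner level.

| Kind | Object | Price | What it serves at $(j,\lambda)$ |
|---|---|---|---|
| $\mathcal A$ | rooted piece $(W,a,j')$ | $c(W)+\alpha_{j'}$ | terminal $u$, if $j\le j'$ and $d^{F\cup W}_{j,\lambda}(u,a)\le30$ |
| $\mathcal B$ | bridge $W$ | $c(W)$ | pair $i$, if $d^{F\cup W}_{j,\lambda}(s_i,t_i)\le30$ |
| $\mathcal S$ | site $(a,j')$ | $\alpha_{j'}$ | terminal $u$, if $j=j'$ and $d^F_{j,\lambda}(u,a)\le30$ |
| $\mathcal D$ | double site $(a,b,j')$ | $\alpha_{j'}$ | pair $i$, if $j=j'$ and $d^F_{j,\lambda}(s_i,a),\,d^F_{j,\lambda}(t_i,b)\le30$ |

There are $|I|^{O_\eta(1)}$ objects, each of price at most $4C$.

**Lemma 4.3** *One can select rooted pieces of total price $O(\Gamma/k+KC)$, bridges of total price $O(K\Gamma/J+KC)$, and double sites of total price at most $K\Gamma$, with the following property. Let $j$ be an inner level, and suppose $c(P_i)>\alpha_j$ and $\lambda\ge\ell(P_i)$. Then at $(j,\lambda)$, either each end of pair $i$ is served by a selected rooted piece, or the pair is served both by a selected bridge and by a selected double site.*

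**Proof.** Let $B_i$ be the set of nodes within $\ell$-distance $4\ell(P_i)$ of $s_i$ in $G[V^*]$. A pair with $c(P_i)>\alpha_j$ is *thin* at level $j$ if $c(B_i)\le K\alpha_j$ and every node of $B_i$ costs at most $\alpha_j$. Otherwise it is *thick*. Let $E^*(\beta)$ be the total cost of those nodes of $V^*$ that cost at most $\beta$.

*Rooted pieces for thick pairs.* For each $v\in V^*$ with $c_v>\alpha_1$, select $(\{v\},v,j')$, where $j'$ is the highest inner level with $\alpha_{j'}\le Kc_v$. The total price is at most $(K+1)C$.

Divide the inner levels into consecutive blocks of $k$, the last possibly shorter. Fix a block, and let $\beta$ be its smallest $\alpha_j$. Call a node of $V^*$ *big* if it costs more than $\beta$.

Consider the balls $B_i$ that contain no big node and cost more than $K\beta$. Choose a maximal disjoint family of them, greedily by increasing $\ell(P_i)$. It has at most $E^*(\beta)/(K\beta)$ members. Let $Z$ consist of their centers and all big nodes. If pair $i$ is thick at a level of the block, then $B_i$ contains a big node or meets a chosen ball of no larger radius. So both ends of the pair are within distance $9\ell(P_i)$ of $Z$.

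Take a shortest-path forest in $G[V^*]$ with root set $Z$, and process its non-root nodes from the leaves upward. Whenever the remaining subtree of a node costs more than $K\beta$, mark the node and detach that subtree. At most $E^*(\beta)/(K\beta)$ nodes are marked. Deleting the roots and the marked nodes from the original forest leaves components of cost at most $K\beta$. Select the following rooted pieces.

- For each marked node or ball center $v$, select $(\{v\},v,j')$, where $j'$ is the top level of the block.
- For each component $S$ with $c(S)>\beta$, apply Lemma 4.2 with $q=K$ to the paths from the nodes of $S$ to its top node $a$. Select $(W,a,j')$, where $j'$ is the highest inner level with $\alpha_{j'}\le c(S)$.

Their total price is at most $8E^*(\beta)$. By (1), the sum over all blocks is at most $8(\Gamma/k+C)$.

Let $u$ be an end of a pair that is thick at a level $j$ of the block. If $u$ is a root or is marked, its own one-node piece serves it. Otherwise $u$ lies in a component $S$. If $c(S)\le\alpha_j$, the one-node piece at the parent of the top of $S$ serves $u$, at distance at most $1+9$. If $c(S)>\alpha_j$, the piece of $S$ serves $u$, at distance at most $3+27$.

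*Bridges for thin pairs.* Now divide the inner levels into blocks of $J$. Fix a block, and let $\beta$ and $\beta'$ be its smallest and largest $\alpha_j$. Every pair that is thin at some level of the block has
$$c(B_i)\le Kc(P_i),\qquad c(B_i)\le KA^J\beta,$$
and each node of $B_i$ costs at most $\beta'$.

Scan these pairs by decreasing $\ell(P_i)$, and keep a pair if its path avoids all kept paths. Every scanned path meets a kept path that is at least as long, so it lies in the ball of a kept pair. For each such ball, apply Lemma 4.2 with $q=KA^J$ to the scanned paths inside it, and select the resulting bridge. These bridges serve every pair that is thin at a level of the block. Their total price is at most $3KE^*(\beta')$. By (1), the sum over all blocks is at most $3K(\Gamma/J+2C)$.

*Double sites for thin pairs.* Fix $j$. For each end $u$ of a pair that is thin at $j$, take the shortest prefix of $P_u$, read from $u$, that costs more than $\alpha_j$. It costs at most $2\alpha_j$. Choose a maximal disjoint family of these prefixes, greedily by increasing $\ell(P_u)$. At most $E^*(\alpha_j)/\alpha_j$ are chosen.

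Let $a(u)$ be a terminal whose prefix is chosen, meets the prefix of $u$, and has $\ell(P_{a(u)})\le\ell(P_u)$. For each thin pair $i$, select $(a(s_i),a(t_i),j)$. It serves the pair, since both distances are at most $4+2$.

To count these objects, fix $a$. Among the thin pairs with $a(s_i)=a$, let $i$ have the longest path, and let $i'$ be any of them. The prefix of $a(t_{i'})$ lies in $B_i$. To reach its nodes from $s_i$, follow $P_i$, the prefix of $a$, $P_{i'}$, and the prefix of $a(t_{i'})$, each of which has length at most $\ell(P_i)$. Since $c(B_i)\le K\alpha_j$, at most $K$ values of $a(t_{i'})$ occur with this $a$. So the price at level $j$ is at most $KE^*(\alpha_j)$. By (1), the total is at most $K\Gamma$. ∎

### 4.2 Selecting the Pieces

We introduce a variable $z_o\ge0$ for each object $o$ and a variable $\xi_i\ge0$ for each pair. Let $Z_{\mathcal A},Z_{\mathcal B},Z_{\mathcal S},Z_{\mathcal D}$ be the fractional total prices of the four kinds. Let $z_{\mathcal A}(u,j,\lambda)$ be the $z$-value of the rooted pieces that serve $u$ at $(j,\lambda)$, and similarly for the other kinds. The LP minimizes
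$$\Psi=Z_{\mathcal A}\ln k+Z_{\mathcal S}/k+Z_{\mathcal B}\ln J+Z_{\mathcal D}/J$$
subject to $\sum_i\delta_i\xi_i\le9R/\eta$ and
$$\begin{aligned}z_{\mathcal S}(u,j,\lambda)&\ge1-\xi_i/\lambda,\\ z_{\mathcal A}(u,j,\lambda)+z_{\mathcal B}(i,j,\lambda)&\ge1-\xi_i/\lambda,\\ z_{\mathcal A}(u,j,\lambda)+z_{\mathcal D}(i,j,\lambda)&\ge1-\xi_i/\lambda.\end{aligned}\tag{7}$$
The constraints (7) are imposed for both ends $u$ of pair $i$, for every inner level $j$ and every $\lambda\in\Lambda$ with $d^F_{j,\lambda}(s_i,t_i)>30$.

**Proof of Theorem 4.1.** Set $\xi_i=\lambda_i^\circ$. Give value one to the objects of Lemma 4.3 and to all sites $(a,j)$ with $\alpha_j\le w^\circ(a)$. These sites have total price at most $2w^\circ(V)$. The constraints with $\lambda<\xi_i$ hold trivially, and the others hold by Theorem 3.1 and Lemma 4.3. Since $J=K^2$ and $K\ge k\ge3$, the optimum satisfies
$$\Psi=O\Bigl(\frac{\ln k}{\eta k}\Bigr)\Gamma+O_\eta(C).$$

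Take an optimal solution, and let $\lambda_i$ be $\max\{L_i,2\xi_i\}$ rounded up to a power of two. The load is at most $40R/\eta$, so $\lambda_i\in\Lambda$. We need only treat those $(i,j)$ with $d^F_{j,\lambda_i}(s_i,t_i)>30$. For these, (7) at $\lambda_i$ gives one of two cases.

*Case 1: both ends have $z_{\mathcal A}\ge1/4$ and $z_{\mathcal S}\ge1/2$.* At each level $j$, scan these ends by increasing $\lambda_u$. Make $u$ a *representative* if no site serves both $u$ and an earlier representative, each at its own length. Every scanned $u$ is within $d^F_{j,\lambda_u}$-distance $60$ of a representative whose length is no larger.

For each level-$j$ representative, make the set of rooted pieces serving it a requirement of penalty $\alpha_j$. The representatives use disjoint sets of sites, so the total penalty is at most $2Z_{\mathcal S}$. Apply Lemma 2.1 with $y=4z\ln k$. For each chosen $(W,a,j')$, add $W$ to $F'$ and add $\alpha_{j'}$ to $w(a)$. For each missed level-$j$ representative $u$, add $\alpha_j$ to $w(u)$. This contributes at most
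$$4Z_{\mathcal A}\ln k+4C+2Z_{\mathcal S}/k$$
to $c(F')+w(V)$. Condition (b) now holds with slack $90$.

*Case 2: the pair has $z_{\mathcal B}\ge1/4$ and $z_{\mathcal D}\ge1/4$.* Choose representative pairs in the same way, using double sites. The ends of each pair are within distance $60$ of the corresponding ends of a representative whose length is no larger.

For each level-$j$ representative, make the set of bridges serving it a requirement of penalty $2\alpha_j$. The total penalty is at most $8Z_{\mathcal D}$. Apply Lemma 2.1 with $y=4z\ln J$. Add the chosen bridges to $F'$, and add weight $\alpha_j$ to both ends of every missed representative. This contributes at most
$$4Z_{\mathcal B}\ln J+4C+8Z_{\mathcal D}/J.$$
A pair whose representative is missed satisfies (b) with slack $60$. Every other pair satisfies (a) with slack $60+30+60$.

In total, $c(F')+w(V)\le8\Psi+8C$. ∎

## 5 Routing Through the Anchors

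The next theorem turns an anchoring into a network. It is a variant of Theorem 3.6 of [10], in which a large $A$ shortens the routes at the expense of the fixed cost. The treatment of length classes by star merging and ball growing follows [10]. The routing inside a ball is different.

**Theorem 5.1** *Given an anchoring $(F,\lambda,w)$ with slack $\kappa$, one can compute in polynomial time a solution of fixed cost at most $c(F)+O(\kappa A^2)(w(V)+C)$ in which each pair $i$ has distance $O(\kappa m)\lambda_i$.*

Buy $F$ and the terminals. In this section the cost of a walk counts only nodes that are not yet bought. Add $\alpha_0$ to the weight of each terminal, which adds at most $2C$ in total.

Let $r_i^0$ be the first level at which pair $i$ satisfies (a). For each end $u$ of the pair, put $a(u,0)=u$, and fix an anchor $a(u,j)$ for $1\le j<r_i^0$.

For each integer power $L$ of $16$, the *class* $L$ consists of the pairs with $L/16<\kappa\lambda_i\le L$. We process the nonempty classes in increasing order. We maintain a partition of $V$ into *clusters*, initially singletons. The invariant is that, when class $L$ begins, any two distinct nodes of a cluster are joined by a bought walk of length at most $L$. The *potential* is the sum, over all clusters, of the largest weight in the cluster.

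Consider class $L$. Let $r_i$ be the least $j$ such that $j=r_i^0$, or $a(s_i,j)$ and $a(t_i,j)$ lie in one cluster. A pair with $r_i=0$ is already routed, and we discard it. From now on, the anchors of pair $i$ are the nodes $a(u,j)$ with $0\le j<r_i$.

The ends of pair $i$ are joined by a walk of cost at most $2\kappa\alpha_{r_i}$ and length at most $3L$. By passing through the ends we obtain two facts.

- (i) For $j'<j<r_i$, the anchors $a(u,j')$ and $a(u,j)$ are joined by a walk of cost at most $2\kappa\alpha_j$ and length at most $2L$.
- (ii) Any two anchors of pair $i$ are joined by a walk of cost at most $4\kappa\alpha_{r_i}$ and length at most $5L$.

A cluster $X$ is *active* if it contains an anchor of a pair of the class. Let $p(X)$ be the largest $\alpha_j$ such that $X$ contains such an anchor of level $j$. For a set $S$ of pairs, let $p[S]$ be the sum of $p(X)$ over the clusters containing their anchors. Let $M_L$ be the sum of $p(X)$ over all active clusters. Two pairs are *adjacent* if they have anchors in a common cluster.

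**Lemma 5.2** *Let $S$ be a set of pairs of the class, spanned by a rooted tree of depth at most $2m+1$ in the adjacency graph. At cost $O(\kappa A)\,p[S]$ one can give every pair of $S$ a route of length $O(mL)$.*

**Proof.** A *station* is a pair $(X,j)$ such that cluster $X$ contains a level-$j$ anchor of some $i\in S$. Choose such an $i$ of least depth $d$, with $a(u,j)\in X$, and put
$$\Phi(X,j)=2d+m-j\in[1,\,5m+2].$$
Let $o$ be an end of the root pair. We regard it as a final destination with $\Phi=0$.

For each station we buy one walk from $a(u,j)$, ending at $o$ or at a station with smaller $\Phi$. The walk will cost at most $10\kappa\alpha_{j+1}$, and its length will be at most $6L$ times the decrease in $\Phi$.

If $j+1<r_i$, use (i) to go to $a(u,j+1)$. This lowers $\Phi$ by at least one.

Otherwise $r_i=j+1$. Let $i=i_0,\dots,i_d$ be the tree path to the root. Let $b$ be the first index with $r_{i_b}>j+1-b$, or $b=d+1$ if there is none. Note that $b\ge1$. Traverse the pairs $i_0,\dots,i_{b-1}$ by (ii), passing from each pair to the next inside their common cluster. This costs at most
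$$4\kappa\sum_{s<b}\alpha_{j+1-s}\le8\kappa\alpha_{j+1}$$
and has length at most $6Lb$.

If $b=d+1$, end at $o$. The decrease in $\Phi$ is at least $2d+1\ge b$. Otherwise we arrive at an anchor of $i_b$. If its level is below $j+1-b$, climb to that level by (i), which is possible because $j+1-b<r_{i_b}$. The station reached has
$$\Phi\le2(d-b)+m-(j+1-b)=\Phi(X,j)-(b+1).$$
In all cases the walk is as promised.

Start at the level-0 station of a terminal and follow the bought walks, crossing a cluster before each one. We reach $o$ within length $7L(5m+2)$. The walks for the stations of one cluster $X$ cost at most $20\kappa A\,p(X)$ in total. ∎

**Lemma 5.3** *At cost $O(\kappa A)M_L$ one can merge clusters so that the potential drops by at least $M_L/3$ and the invariant holds with $16L$ in place of $L$.*

**Proof.** For each active $X$, choose an anchor $a(u,j)\in X$ of a pair $i$ with $\alpha_j=p(X)$. If $j+1<r_i$, let $Y(X)$ be the cluster of $a(u,j+1)$. It differs from $X$ by the maximality of $j$. Otherwise, let $Y(X)$ be the cluster of the level-$j$ anchor of the other end. It differs from $X$ by the definition of $r_i$.

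Both $X$ and $Y(X)$ contain a node of weight at least $p(X)$. By (i) or (ii), they are joined by a walk of cost at most $4\kappa A\,p(X)$ and length at most $5L$.

The graph with edges $XY(X)$ has at most one cycle in each component, so it can be 3-colored. Take a color class whose $p$-values sum to at least $M_L/3$. For each $X$ in it, buy the walk and merge $X$ into $Y(X)$. The merges form disjoint stars, so the new clusters have diameter at most $13L$.

In each star the potential keeps only the largest of its terms. It therefore loses at least the sum of $p(X)$ over the leaves $X$. Indeed, if the largest term belongs to a leaf $X$, then the term of the center is lost in its place, and that term is at least $p(X)$. ∎

**Proof of Theorem 5.1.** We divide class $L$ by ball growing. Choose a remaining pair, and let $S_b$ be its ball of radius $b$ in the adjacency graph of the remaining pairs. Take the first $b$ with $p[S_{b+1}]\le A\,p[S_b]$. Since $p[S_0]\ge\alpha_0$ and $M_L\le hC\le A^{2m}\alpha_0$, we have $b\le2m$. Route $S_{b+1}$ by Lemma 5.2, remove it, and repeat.

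The clusters counted in $p[S_b]$ contain no anchor of a pair that remains. So the values $p[S_{b+1}]$ sum to at most $AM_L$, and the class is routed at cost $O(\kappa A^2)M_L$. We then apply Lemma 5.3 and go to the next class.

The potential starts at no more than $w(V)+2C$ and stays nonnegative. Hence $\sum_LM_L\le3(w(V)+2C)$, which bounds the cost. The length bound follows from $L<16\kappa\lambda_i$. ∎

## 6 Node-Weighted Non-Uniform Multicommodity Buy-at-Bulk

We prove the main theorem in a form that separates the two parts of the objective.

**Theorem 6.1** *Fix $\varepsilon\in(0,1)$. There is a deterministic algorithm that, given an instance $I$ of NMC-BB with $h$ pairs and an integer $1\le T\le h$, runs in time $2^T|I|^{O_\varepsilon(1)}$ and has the following guarantee. For every feasible solution with fixed cost $C^*$ and routing cost $R^*$, the output has total cost at most*
$$\bigl(\ln h-(1-\varepsilon)\ln T\bigr)C^*+\varepsilon\ln h\cdot R^*+O_\varepsilon(C^*+R^*).$$
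*In particular, its approximation ratio is $\ln h-(1-\varepsilon)\ln T+O_\varepsilon(1)$.*

> For each guess of $C$ and $R$:
> 1. Solve the flow LP (2) and round it twice (Lemma 3.3).
> 2. List the sets $F$ by exhaustive search (Section 3.2).
> 3. For each listed $F$, solve and round the LP of Section 4.2.
> 4. Turn each resulting anchoring into a solution (Theorem 5.1).
>
> Skip any trial with an infeasible LP. Return the cheapest solution found.

*Figure 1: The algorithm for NMC-BB.*

**Proof.** Let $\eta=1/\lceil14/\varepsilon\rceil$. If $h$ is bounded in terms of $\eta$, route each pair on a path minimizing $c+\delta_i\ell$. This costs at most $h(C^*+R^*)$. If $T<\ln h$, replace $T$ by $\lceil\ln h\rceil$, which improves the guarantee and changes the time bound by a polynomial factor. The assumptions of Section 2 now hold.

Run the algorithm of Figure 1, and consider the trial with the correct $C$, $R$ and $F$. By Theorems 4.1 and 5.1, its routing cost is $O(mR/\eta)$. Recall that $m\le1+\ln h/\ln A$. Choose $A$ so large, in terms of $\eta$, that the routing cost is at most
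$$\eta\ln h\cdot R+O_\eta(R)\le\eta\ln h\cdot R^*+O_\eta(C).$$

The fixed cost is at most $c(F)+O(A^2\ln k/(\eta k))\Gamma+O_\eta(C)$. Choose $k$ so large that the coefficient of $\Gamma$ is at most $\eta$. By Theorem 3.1 and the definition of $\Gamma$, the fixed cost is then at most
$$\sum_vc_vx_v\bigl(\ln h-(1-10\eta)g_v\bigr)+\eta\sum_{v\in V^*}c_vg_v+\eta C\ln\sigma+O_\eta(C).$$
The first sum is the optimum of (2), so it is at most the value of $V^*$ in (2). Since $g_v\ge\ln\sigma$, the first two sums together are at most
$$\sum_{v\in V^*}c_v\bigl(\ln h-(1-11\eta)g_v\bigr)\le\bigl(\ln h-(1-11\eta)\ln\sigma\bigr)C^*.$$
Using $C\le2(C^*+R^*)$, the total cost is at most
$$\bigl(\ln h-(1-13\eta)\ln\sigma\bigr)C^*+3\eta\ln h\cdot R^*+O_\eta(C^*+R^*).$$
The guarantee follows from $\ln\sigma=(1-\eta)\ln T$. The ratio follows from $\varepsilon\ln h\le\ln h-(1-\varepsilon)\ln T$. ∎

Taking $T=\lceil\ln h\rceil$ gives the first statement below. Taking $T=\lfloor h^{\gamma+\varepsilon}\rfloor$ and applying the theorem with $\varepsilon/2$ gives the second.

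**Corollary 6.2** *Fix $\varepsilon\in(0,1)$. For $h\ge2$, NMC-BB has a polynomial-time approximation with ratio $\ln h-(1-\varepsilon)\ln\ln h+O_\varepsilon(1)$. For fixed $0<\gamma\le1-\varepsilon$ and all sufficiently large $h$, it has a $(1-\gamma)\ln h$-approximation that runs in time $2^{h^{\gamma+\varepsilon}}|I|^{O_\varepsilon(1)}$.*

In the general form of buy-at-bulk, a node $v$ that carries total flow $y$ costs $f_v(y)$. We assume that $f_v$ is monotone, that $f_v(0)=0$, and that an oracle returns its values as rationals of polynomial size. The proof of the following is in Appendix A.

**Corollary 6.3** *Within the time bound of Theorem 6.1 one obtains ratio $\ln h-(1-\varepsilon)\ln T+O_\varepsilon(1)$ if all $f_v$ are concave, and ratio $(1+\varepsilon)\ln h-(1-\varepsilon)\ln T+O_\varepsilon(1)$ if all $f_v$ are sub-additive.*

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

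[2] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

[3] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *STOC*, 2005.

[4] C. Chekuri, M. Hajiaghayi, G. Kortsarz and M. Salavatipour. Approximation algorithms for node-weighted buy-at-bulk network design. *SODA*, 2007.

[5] C. Chekuri, M. Hajiaghayi, G. Kortsarz and M. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.*, 2010.

[6] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[7] M. Cygan, M. Halldórsson and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. *WAOA*, 2020.

[8] M. Cygan, Ł. Kowalik and M. Wykurz. Exponential-time approximation of weighted set cover. *Inform. Process. Lett.*, 2009.

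[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[10] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[11] S. Guha and S. Khuller. Improved methods for approximating node weighted Steiner trees and connected dominating sets. *Inform. and Comput.*, 1999.

[12] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 1995.

[13] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.*, 2011.

[14] M. Marathe, R. Ravi, R. Sundaram, S. Ravi, D. Rosenkrantz and H. Hunt. Bicriteria network design problems. *J. Algorithms*, 1998.

[15] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: two metric network design. *SIAM J. Comput.*, 2008.

[16] D. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.

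[17] P. Slavík. A tight analysis of the greedy algorithm for set cover. *J. Algorithms*, 1997.

## A Omitted Proofs

**Proof of Lemma 2.1.** Discard the zero penalty vectors. Scale each of the others so that $\sum_e\pi_e\exp(-y(H_e))=1$, and let $\bar\pi$ be their sum. Put $p_v=\min\{1,y_v\}$, except that $p_v=1$ for items of price zero. Then
$$\phi(p)=\sum_e\bar\pi_e\prod_{v\in H_e}(1-p_v)\le r.$$
While two coordinates are fractional, consider the segment in the unit cube along which only these two change and $\sum_vb_vp_v$ is constant. One coordinate rises as the other falls, so $\phi$ is concave on this segment. Move to an endpoint at which $\phi$ is no larger. This makes another coordinate integral.

When at most one fractional coordinate remains, round it up. This adds at most $B$ to the price and does not increase $\phi$. Take $Y=\{v:p_v=1\}$. ∎

**Proof of Lemma 4.2.** First, every path $P$ has a standard path with the same ends, cost at most $3c(P)$, and length at most $3\ell(P)$. If $c(P),\ell(P)>0$, take $\theta$ with $c(P)\le\theta\ell(P)<2c(P)$. If $c(P)=0$, take $\theta<1/(\ell(V)+1)$. If $\ell(P)=0$, take $\theta>c(V)$. In the last two cases, integrality forces the zero quantity to stay zero, and then the other quantity does not increase.

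Choose paths $P^1,\dots,P^r\in\mathcal P$ one at a time, for as long as some path has cost more than $\beta$ outside those already chosen. Then $r\le q$. Removing the earlier paths from $P^s$ leaves at most $s$ subpaths. So the union $U$ of the chosen paths is partitioned into at most $q^2$ node-disjoint paths.

Scan each of these paths. Whenever the cost accumulated since the last cut exceeds $\beta/q$, cut immediately before and after the current node. This happens at most $q^2$ times in all. We obtain at most $3q^2$ disjoint *segments*, each of which is a single node or costs at most $\beta/q$. Replace every segment by a standard path as above, and let $W$ be the union of the replacements. Then $c(W)\le3c(S)$.

Given $P\in\mathcal P$, replace each segment wholly contained in $P$ by its standard path. The resulting walk has length at most $3\ell(P)$. Since $P$ meets $P^s$ in a subpath, at most two segments of $P^s$ are met by $P$ without being contained in it. Neither is a single node. So the nodes of the walk outside $W$ cost at most
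$$c(P\setminus U)+2r\beta/q\le3\beta.$$
Shortcut the walk to a path. ∎

**Proof of Corollary 6.3.** Scale the demands to integers, attach terminal leaves, and let $D=\sum_i\delta_i$. As in [4], we replace each original node $v$ by several copies, each with an affine cost $c+\ell y$ that is at least $f_v(y)$ at all positive integers $y$. Copies of adjacent nodes are adjacent. By sub-additivity, a solution of the resulting NMC-BB instance gives a routing of no larger cost. It remains to choose the copies and exhibit a good reference solution.

*Concave functions.* Take polynomially many integers $b\in[1,D]$ such that every integer $y\in[1,D]$ has one with $y\le b\le(1+1/h)y$. For each $b$, use the line through $(b-1,f_v(b-1))$ and $(b,f_v(b))$. It has nonnegative coefficients and dominates $f_v$ on the nonnegative integers.

By concavity, some optimal flow uses one path per pair, so its loads are integers. At a node with load $y>0$, the corresponding copy charges at most $f_v(b)\le(1+1/h)f_v(y)$. The factor $1+1/h$ changes the ratio by $O_\varepsilon(1)$.

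*Sub-additive functions.* Let $n$ be the number of original nodes. For each power of two $b\in[1/(4n),D]$, use $c=f_v(b)$ and $\ell=f_v(b)/b$. This is valid because $f_v(y)\le\lceil y/b\rceil f_v(b)$.

Consider any flow on simple paths, possibly split, with loads $y_v$ and cost $\Omega$. At each node with $y_v\ge1/(2n)$, take the copy with the largest $b\le y_v$. This gives $C^*\le\Omega$. At most half a unit of flow meets the other nodes, so each pair sends at least half of its flow through chosen nodes only. Hence
$$R^*\le2\sum_{v\text{ chosen}}y_v\,f_v(b)/b\le4\Omega,$$
where $b$ denotes the copy chosen at $v$. Apply Theorem 6.1 with $\varepsilon/4$. ∎
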